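# When Are Gaussian Measurements Optimal for Nuclear Norm Minimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum nuclear norm interpolant recovers a $d_1\times d_2$ matrix of low rank $r$ once the number of Gaussian measurements crosses a sharp threshold, which is $6rd$ for $d\times d$ matrices. Many other ensembles share this threshold. We determine when it is the best possible among all signal-independent linear measurements: **this happens if and only if both the rank and the aspect ratio diverge.** When the dimensions are comparable, replacing some Gaussian measurements with a partial trace lowers the leading constant at every low rank. At small rank, designs built from compositions of quadratic forms save more. A square rank-one matrix can be recovered from $5d$ measurements. A wide one can be recovered from half the Gaussian sample size, which is the information-theoretic limit. In the other direction, we prove a lower bound for every design, which equals $(3r-2)d$ to leading order for square matrices and is exact for wide matrices of growing rank.

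## 1 Introduction

In overparameterized matrix regression we observe $n<d_1d_2$ linear measurements $\mathcal A(\Theta^*)=(\langle X_i,\Theta^*\rangle)_{i\le n}$ of a rank-$r$ matrix $\Theta^*\in\mathbb R^{d_1\times d_2}$. The standard estimator is

$$\hat\Theta\in\arg\min_\Theta\|\Theta\|_*\quad\text{subject to}\quad\mathcal A(\Theta)=\mathcal A(\Theta^*).\tag{1}$$

It is also the predictor of an interpolating two-layer linear network whose weights have the smallest Euclidean norm [SRJ04].

For isotropic Gaussian $X_i$ and low rank, exact recovery has a sharp transition at

$$n_G=r(d_1+d_2)+r\big(\sqrt{d_1}+\sqrt{d_2}\big)^2.\tag{2}$$

This is two to three times the number $r(d_1+d_2-r)$ of degrees of freedom. Universality results suggest that the overhead belongs to the estimator and cannot be reduced by choosing other features. To our knowledge, it was open whether any design lets (1) succeed below $n_G$, and also whether any overhead is necessary.

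We show that the answer depends on the rank and the shape of the matrix.

1. **Wide matrices of growing rank.** Gaussian measurements are optimal to leading order. This follows from a lower bound for arbitrary designs (Section 3.1).
2. **Comparable dimensions.** Gaussian measurements are suboptimal by a constant factor at every low rank (Section 3.2).
3. **Bounded rank.** They are suboptimal for every shape, by as much as a factor of two (Section 4).

The table gives the sample sizes to leading order.

| Regime ($r\ll d_1\le d_2$) | Necessary | Achievable | Gaussian |
|---|---|---|---|
| $d\times d$, $r\ge2$ | $(3r-2)d$ | $(6-c)rd$, $c>0$ | $6rd$ |
| $d\times d$, $r=1$ | $2d$ | $5d$ | $6d$ |
| $d_2\gg d_1$, $r=1$ | $d_2$ | $d_2$ | $2d_2$ |
| $d_2\gg d_1$, $r$ fixed | $(2r-1)d_2$ | $(1+2\sqrt{r(r-1)})d_2$ | $2rd_2$ |
| $d_2\gg d_1$, $r\to\infty$ | $2rd_2$ | $2rd_2$ | $2rd_2$ |

## 2 Background and Related Works

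**The Gaussian phase transition.** The analysis of (1) under random measurements goes back to [RFP10]. The widely used sufficient sample size $3r(d_1+d_2-r)+1$ is from [CRPW12]. The exact transition [DGM13; ALMT14, Theorems 4.3 and 7.1] lies, to leading order, at

$$r(d_1+d_2-r)+\inf_{\tau\ge0}\Big\{r\tau^2+\mathbb E\sum_i(s_i-\tau)_+^2\Big\},$$

where the $s_i$ are the singular values of a $(d_1-r)\times(d_2-r)$ standard Gaussian matrix. At low rank the best $\tau$ is asymptotic to the spectral edge, which gives (2). The transition is universal over broad classes of ensembles [OT18, ASH19]. Limits of convex regularization under right-rotationally invariant designs are studied in [TYR26]. Such designs have uniformly distributed kernels, so they cannot lower the noiseless threshold.

**Designed measurements.** Rank minimization succeeds with about as many measurements as there are degrees of freedom [ENP12, RWX21], and so does a dedicated decoder for row and column sketches [ZW15]. A positive semidefinite constraint allows the same with a convex program [BDK16]. For sparse vectors, spatial coupling reaches the information-theoretic limit with a message-passing decoder [DJM13]. These results all use an estimator other than (1). We keep (1) and assume nothing about the singular vectors of $\Theta^*$.

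**Techniques.** Our upper bounds use Gaussian widths [Gor88, CRPW12], and one of them builds a certificate in rounds, as in the golfing scheme [Gro11]. The lower bound uses a leave-one-out argument similar to those for the variance of least squares [Mou22, Hol21]. Nonsingular bilinear maps have previously been connected to injectivity in phase retrieval [WX19].

## 3 Sample Complexity over All Designs

A *design* is a random linear map $\mathcal A:\mathbb R^{d_1\times d_2}\to\mathbb R^n$ whose law may depend on $(d_1,d_2,r)$ but not on $\Theta^*$. It *recovers* $\Theta^*$ if $\Theta^*$ is the unique solution of (1). A sequence of sample sizes is *achievable* if some designs of those sizes satisfy

$$\inf_{\operatorname{rank}\Theta^*=r}\mathbb P(\mathcal A\text{ recovers }\Theta^*)\to1.$$

We always take $1\le r\le d_1\le d_2$ and write $d=\sqrt{d_1d_2}$. Most results concern the following limit.

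- **(A1) Low-rank limit:** $r/d_1\to0$.

**Theorem 1.** *Assume (A1). If $\min\{r,d_2/d_1\}\to\infty$, then every achievable $n$ satisfies $n\ge(1-o(1))n_G$. Otherwise, there is $c>0$ such that $(1-c)n_G$ is achievable along a subsequence.*

The theorem combines the quantitative results below. To describe their mechanism, let $U,V$ be the singular frames of $\Theta^*$. Recovery requires a *certificate*: a matrix $Y$ in the span of the $X_i$ with

$$YV=U,\qquad Y^\top U=V,\qquad\|Y\|\le1,\tag{3}$$

where $\|\cdot\|$ is the operator norm. A flat spectrum makes the best use of the last constraint. For comparable dimensions, Gaussian measurements produce certificates with spread-out singular values, and a structured span can contain flatter ones.

### 3.1 Wide Matrices of Growing Rank: Gaussian is Optimal

Even a perfectly flat certificate needs more measurements than a parameter count suggests.

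**Theorem 2.** *If a design recovers each rank-$r$ matrix with probability at least $q>0$, then $n\ge r(d_1+d_2-r)$ and*

$$n\ \ge\ (r-1)(d_1+d_2-r)+q\,\frac r{d_1}(d_1-r+1)(d_2-r+1).$$

Under (A1), a constant-factor overhead is therefore unavoidable whenever $r\ge3$. For wide matrices the bound is sharp at every rank fraction, without (A1).

**Corollary 3.** *If $r\to\infty$ and $d_2/d_1\to\infty$, the smallest achievable sample size is $(1+o(1))\,rd_2(2-r/d_1)$, and Gaussian measurements attain it.*

### 3.2 Comparable Dimensions: A Partial Trace Helps

Rotate $\Theta^*$ on both sides by independent Haar orthogonal matrices, and cut the result into a $p\times p$ array of equal blocks. The *partial trace* is the sum of the $p$ diagonal blocks. Our design observes its entries, followed by ordinary Gaussian measurements.

**Theorem 4.** *Assume (A1) and $d_1/d\to\beta\in(0,1]$. Put*

$$a=\beta+\beta^{-1},\qquad\omega=a+2,\qquad\Lambda=a+\omega,$$

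*so that $n_G\sim\Lambda rd$. For each sufficiently small fixed $\gamma>0$, the design with $p=\lfloor\sqrt{d/(\gamma r)}\rfloor$ achieves*

$$n=\Big(\Lambda-\frac{3\omega^2}{\Lambda^4}\gamma^3+\epsilon_\beta(\gamma)\Big)rd,\qquad\text{where }\epsilon_\beta(\gamma)=o(\gamma^3)\text{ as }\gamma\to0.$$

For square matrices the constant is $6-\gamma^3/27+o(\gamma^3)$. The partial trace has about $\gamma rd$ entries. Through second order in $\gamma$, our construction trades them one for one against Gaussian measurements. The gain comes at third order, from a cubic correction that flattens the structured part of the certificate.

## 4 Larger Savings at Bounded Rank

Some subspaces consist entirely of matrices with flat spectrum. By the Hurwitz–Radon theorem [Sha00], there is a linear map $J:\mathbb R^m\to\mathbb R^{L\times L}$ with

$$J(x)^\top J(x)=|x|^2I$$

whenever $2^m$ divides $L$. Octonion multiplication gives one for $m=L=8$. Define $B(y)\in\mathbb R^{m\times L}$ by $B(y)^\top x=J(x)y$, so that $B(y)B(y)^\top=|y|^2I$.

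For $d_1=pm$ and $d_2=pL$, a *Hurwitz subspace* is the set $\{\operatorname{diag}(B(y_1),\dots,B(y_p))\}$, rotated on both sides by independent Haar matrices. Observing the projection onto it takes $d_2$ measurements.

**Theorem 5.** *Assume (A1).*

*(a) If $r$ is fixed and $d_2/d_1\to\infty$, then $\big(1+2\sqrt{r(r-1)}+\varepsilon\big)d_2$ is achievable for every $\varepsilon>0$, using one Hurwitz subspace and Gaussian measurements.*

*(b) If $r=1$ and $d_1=d_2=d$, then $5d$ is achievable, using three octonionic Hurwitz subspaces and Gaussian measurements.*

Note that $1+2\sqrt{r(r-1)}<2r$ for every $r$. At rank one, part (a) matches the number of degrees of freedom, so the convex relaxation costs nothing to leading order.

**Remark.** The sample sizes in Theorems 4 and 5 are also achieved by i.i.d. anisotropic Gaussian features. One takes the covariance $I+d_1d_2P_{\mathcal S}$, where $\mathcal S$ is the structured subspace (see Appendix A.1).

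## 5 Discussion and Conclusion

We have characterized the low-rank regimes in which the Gaussian phase transition is a fundamental limit of nuclear norm minimization. For wide matrices we also obtained the optimal leading constant at rank one and at growing rank.

We do not determine the optimal constant for comparable dimensions or for fixed $r\ge2$. The gain in Theorem 4 is perturbative, and we give no numerical value for it. All results concern noiseless observations, and the designs may differ in their sensitivity to noise.

## A Proofs and Derivations

### A.1 Auxiliary Lemmas

Let $T$ be the tangent space to the rank-$r$ matrices at $\Theta^*$, so that $P_{T^\perp}Z=P_{U^\perp}ZP_{V^\perp}$. The cone generated by the subdifferential of the nuclear norm is

$$\mathcal C=\{\tau UV^\top+W':\ W'\in T^\perp,\ \|W'\|\le\tau\}.$$

Throughout, $G$ is a $d_1\times d_2$ matrix with i.i.d. $N(0,1)$ entries.

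All our designs are invariant in law under left and right rotations, so their guarantees do not depend on $\Theta^*$. We may also enlarge $d_1$ and $d_2$ to meet divisibility conditions, because a design that recovers $\Theta^*$ padded with zeros restricts to one that recovers $\Theta^*$.

**Lemma 6.** *Let $\mathcal S$ be a random subspace independent of $G$, and let $C\to\infty$ be deterministic. Suppose that, with probability tending to one, there are $Y\in\mathcal S$ and $W\in\mathcal C$ with $\|G+Y-W\|_F^2\le C$. Then, for every $\varepsilon>0$, observing $P_{\mathcal S}\Theta^*$ and $\lceil(1+\varepsilon)C\rceil$ Gaussian measurements recovers $\Theta^*$ with probability tending to one.*

*Proof.* Let $\mathcal D$ be the descent cone of the nuclear norm at $\Theta^*$, and put

$$\psi(G)=\sup\{\langle G,\Delta\rangle:\Delta\in\mathcal D\cap\mathcal S^\perp,\ \|\Delta\|_F\le1\},\qquad w=\mathbb E[\psi(G)\mid\mathcal S].$$

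Every such $\Delta$ has $\langle Y,\Delta\rangle=0$ and $\langle W,\Delta\rangle\le0$. Hence $\psi(G)\le\|G+Y-W\|_F$. Since $\psi$ is 1-Lipschitz, its mean and median differ by at most one. Thus $w\le\sqrt C+1$ with probability tending to one.

Now let $n'/\sqrt{n'+1}>w$. By Gordon's theorem [Gor88; CRPW12, Corollary 3.3], the kernel of $n'$ Gaussian measurements meets $\mathcal D\cap\mathcal S^\perp$ only at zero, except with probability at most $\exp(-\frac12(n'/\sqrt{n'+1}-w)^2)$. This event implies recovery. ∎

If $Z=G+Y$ and $\|P_{T^\perp}Z\|\le\tau$, we may take $W=\tau UV^\top+P_{T^\perp}Z$. The quantity to bound is then the *cost*

$$\|P_TZ-\tau UV^\top\|_F^2.\tag{4}$$

To justify the remark in Section 4, let $\Sigma=I+d_1d_2P_{\mathcal S}$ and repeat the proof with the cone $\Sigma^{1/2}\mathcal D$. Every $W$ constructed below has $\|W\|_F^2=O(d_1d_2)$. Therefore

$$\|G-\Sigma^{-1/2}W\|_F^2\le C+\big(\|P_{\mathcal S}G\|_F+O(1)\big)^2=C+(1+o_P(1))\dim\mathcal S,$$

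which gives the same sample size.

The next lemma is the usual Gaussian comparison for the operator norm, with a mean added. It is a form of Lehner's formula [Leh99].

**Lemma 7.** *Suppose that, given $U$ and $V$, the pair $(Y,z)$ is independent of $P_{T^\perp}G$ and satisfies $z>\|Y\|^2$. Let $D=\sum_is_i^2/(z-s_i^2)$, summed over the singular values of $Y$. Then*

$$\|P_{T^\perp}(G+Y)\|\le\sqrt{(z+D+d_1)(z+D+d_2)/z}+O_P(1).$$

*Proof.* Resample $P_TG$ to obtain a standard Gaussian matrix $G'$ independent of $(Y,z)$. The left side is at most $\|G'+Y\|$, which is within $O_P(1)$ of its conditional mean. By the Sudakov–Fernique inequality for processes with equal means [Vit00], that mean is at most

$$\mathbb E\sup_{|x|=|y|=1}\big\{\langle g,(x,y)\rangle+x^\top Yy\big\},\qquad g\sim N(0,I_{d_1+d_2}).$$

For $z_1,z_2>0$ with $z_1z_2=z$, the matrix $\Omega=\begin{pmatrix}z_1I&-Y\\-Y^\top&z_2I\end{pmatrix}$ is positive definite. For unit $x$ and $y$, we have $2x^\top Yy=z_1+z_2-(x,y)^\top\Omega(x,y)$. Substituting this and dropping the constraints bounds the expectation by

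$$\frac{z_1+z_2+\operatorname{tr}\Omega^{-1}}2=\frac{z+D+d_1}{2z_1}+\frac{z+D+d_2}{2z_2}.$$

Minimizing over $z_1z_2=z$ gives the claim. ∎

### A.2 Proof of Theorem 2 and Corollary 3

Draw $\Theta^*=AB^\top$, where $A$ and $B$ are standard Gaussian matrices with $r$ columns. By averaging, some fixed $\mathcal A$ recovers it with probability at least $q$. By invariance, we may take the singular frames $(u_i)$ and $(v_i)$ to be independent and Haar distributed.

**Step 1: $\mathcal A$ is almost surely injective on $T$.** The rank of $\mathcal A|_T$ is the rank of $(\dot A,\dot B)\mapsto\mathcal A(\dot AB^\top+A\dot B^\top)$. The minors of this map are polynomials in $(A,B)$, so its maximal rank is attained on an open set of full measure.

Suppose this rank were less than $\dim T$. By the constant rank theorem, the level sets of $\mathcal A$ would locally foliate a full-measure part of the rank-$r$ manifold into leaves of positive dimension. Each level set contains at most one recovered matrix. Fubini's theorem would then give $q=0$, a contradiction. In particular, $n\ge\dim T=r(d_1+d_2-r)$.

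**Step 2: leave one pair out.** Let $\mathcal R$ be the span of the $X_i$, let $E_i=u_iv_i^\top$, and let $T_j$ be the tangent space at $E_1+\dots+E_j$. Define

$$\mathcal R_j=\{Y\in\mathcal R:\ Yv_i\in\mathbb Ru_i\text{ and }Y^\top u_i\in\mathbb Rv_i\text{ for all }i\le j\},$$

and let $\Pi_j$ be the orthogonal projector onto $\mathcal R_j$. These spaces decrease in $j$.

The defining condition says that $P_{T_j}Y\in\operatorname{span}(E_1,\dots,E_j)$. By Step 1, $P_{T_{r-1}}$ almost surely maps $\mathcal R$ onto $T_{r-1}$. Hence

$$\dim\mathcal R_{r-1}\le n-\dim T_{r-1}+(r-1)=n-(r-1)(d_1+d_2-r).$$

The projector $\Pi_r$ is unchanged by permuting the pairs or changing the sign of any $u_i$. Therefore

$$\mathbb E\Big\|\Pi_r\sum_iE_i\Big\|_F^2=r\,\mathbb E\|\Pi_rE_r\|_F^2\le r\,\mathbb E\|\Pi_{r-1}E_r\|_F^2\le r\,\frac{n-(r-1)(d_1+d_2-r)}{(d_1-r+1)(d_2-r+1)}.$$

The last step uses that, given the first $r-1$ pairs, $E_r$ is an isotropic unit vector in $T_{r-1}^\perp$.

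On the recovery event there is a certificate $Y$ satisfying (3). It lies in $\mathcal R_r$ and has $\|Y\|_F^2\le d_1$, so

$$r=\Big\langle Y,\sum_iE_i\Big\rangle\le\sqrt{d_1}\,\Big\|\Pi_r\sum_iE_i\Big\|_F.$$

The expectation above is thus at least $qr^2/d_1$, which proves Theorem 2.

**The corollary.** The lower bound follows by letting $q\to1$. For the upper bound, put $\rho=r/d_1$ and apply Lemma 6 with $\mathcal S=\{0\}$ and $W=(1-\rho)(\|G\|UV^\top+P_{T^\perp}G)$. Since $\|G\|^2/d_2\to1$,

$$\|G-W\|_F^2=(1+o_P(1))\,rd_2\big[1+(1-\rho)^2+\rho(1-\rho)\big].$$

The bracket equals $2-\rho$. ∎

### A.3 Proof of Theorem 4

Pad so that $d_i=pb_i$, and put $b=\sqrt{b_1b_2}$ and $R=pr$. Then $Rb=rd$, $b\to\infty$ and $b/R\to\gamma$. Take $\gamma<\beta$, so that eventually $b_1,b_2<R$. By rotation, we may take $U,V$ independent and Haar, and

$$\mathcal S=\{I_p\otimes y:y\in\mathbb R^{b_1\times b_2}\},\qquad\dim\mathcal S=(\gamma+o(1))rd.$$

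In this proof we normalize $\langle A,B\rangle=b^{-1}\operatorname{tr}(A^\top B)$ and $|A|^2=\langle A,A\rangle$. We also write

$$\mu_k(y)=b^{-1}\operatorname{tr}(yy^\top)^k,\qquad\kappa(y)=\mu_2(y)-a\mu_1(y)^2.$$

The symbols $O(\gamma^k)$ and $o(\gamma^k)$ denote deterministic bounds, depending on $\beta$, that hold with probability tending to one as $d\to\infty$ at fixed $\gamma$. We use the Marchenko–Pastur law and the convergence of its extreme eigenvalues [BS10].

**Step 1: reduction to one block.** For a $d_i\times r$ matrix $A$, let $A^\flat$ be the $b_i\times R$ matrix formed by placing its $p$ row blocks side by side. Then $((I_p\otimes y)A)^\flat=yA^\flat$.

Realize $U$ and $V$ as the polar factors of Gaussian matrices $\tilde U$ and $\tilde V$ with entry variances $1/d_1$ and $1/d_2$. By (A1), $\|U-\tilde U\|$ and $\|V-\tilde V\|$ tend to zero. With an independent $r\times r$ standard Gaussian matrix $G_0$, set

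$$u=\sqrt{d_1/R}\,\tilde U^\flat,\quad v=\sqrt{d_2/R}\,\tilde V^\flat,\quad\xi=\frac{(GV)^\flat}{\sqrt R},\quad\zeta=\frac{(P_{V^\perp}G^\top U+VG_0)^\flat}{\sqrt R}.$$

These four matrices are independent, with i.i.d. $N(0,1/R)$ entries. Our choice of $y$ will depend only on them, so Lemma 7 will apply.

Let $Z=G+\sqrt d\,I_p\otimes y$ with $\|y\|$ bounded, and use the level $\sqrt d\,\tau$ in (4). We have

$$\|P_TZ\|_F^2\le\|ZV\|_F^2+\|Z^\top U\|_F^2-(\operatorname{tr}U^\top ZV)^2/r.$$

After division by $rd$, the three terms are $|\xi+\beta^{1/2}yv|^2$, $|\zeta+\beta^{-1/2}y^\top u|^2$ and $\langle y,uv^\top\rangle^2$, up to $o_P(1)$. So the cost divided by $rd$ is at most $\mathcal Q(y,\tau)+o_P(1)$, where

$$\mathcal Q(y,\tau)=a-2\langle y,N\rangle+\langle y,Ky\rangle-\langle y,M\rangle^2-2\tau\langle y,M\rangle+\tau^2,$$

$$M=uv^\top,\qquad N=-\beta^{1/2}\xi v^\top-\beta^{-1/2}u\zeta^\top,\qquad Ky=\beta^{-1}uu^\top y+\beta\,yvv^\top.$$

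**Step 2: limiting moments.** Let $x_i$ and $x'_j$ be the eigenvalues of $\beta^{-1}uu^\top$ and $\beta vv^\top$. In the corresponding eigenbases,

$$(Ky)_{ij}=(x_i+x'_j)y_{ij},\qquad M_{ij}=\sqrt{x_ix'_j}\,Q_{ij},\qquad N_{ij}=\sqrt{x_i+x'_j}\,g_{ij}.$$

Here $Q$ is a corner of an $R\times R$ Haar orthogonal matrix and $g$ has i.i.d. $N(0,1/R)$ entries. The matrices $Q$, $g$ and the eigenvalues are independent.

Let $x,x'$ be independent variables with the limiting eigenvalue laws. The variable $x$ lies within $O(\sqrt\gamma)$ of its mean $1/\beta$. Its second, third and fourth central moments are $\gamma/\beta$, $\gamma^2/\beta$ and $2\gamma^2/\beta^2+O(\gamma^3)$. For $x'$, replace $\beta$ by $1/\beta$.

Suppose $y_{ij}=f(x_i,x'_j)Q_{ij}+h(x_i,x'_j)g_{ij}$ with $f,h$ continuous, and put $\sigma=f^2+h^2$. Then, in probability,

$$\mu_1(y)\to\gamma\,\mathbb E\sigma,\qquad\kappa(y)\to\gamma^2\Big\{\beta^{-1}\operatorname{Var}\mathbb E[\sigma\mid x]+\beta\operatorname{Var}\mathbb E[\sigma\mid x']\Big\}-\gamma^3\,\mathbb E\prod_{i,j=1}^2f(x_i,x'_j),\tag{5}$$

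where the last expectation is over independent copies of $x$ and $x'$.

To verify (5), condition on the eigenvalues. The mean of $y_{ij}^2$ is $\sigma_{ij}/R$. In $\operatorname{tr}(yy^\top)^2=\sum y_{ij}y_{i'j}y_{i'j'}y_{ij'}$ there are three kinds of terms.

- A term with $i=i'$ and $j\ne j'$ has mean $\sigma_{ij}\sigma_{ij'}R^{-2}+O(R^{-3})$. The case $j=j'$, $i\ne i'$ is symmetric.
- A term with $i\ne i'$ and $j\ne j'$ involves only $\mathbb E[Q_{ij}Q_{i'j}Q_{i'j'}Q_{ij'}]=-1/((R-1)R(R+2))$.
- Terms with $i=i'$ and $j=j'$ contribute $O(1)$ in total.

This gives (5) for the means. The Schatten 2- and 4-norms of $y$ are Lipschitz in $(Q,g)$. By concentration for Gaussian measure and on $SO(R)$ [Mec19], they have sub-Gaussian fluctuations of order $R^{-1/2}$, which proves (5).

**Step 3: a quadratic problem.** Put $c=\omega(1-\gamma/\Lambda)$ and $\tau_0^2=\omega(1+\gamma/\Lambda)$, and define

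$$\mathcal L(y,\tau)=\mathcal Q(y,\tau)+c\big(1+|y|^2-\tau^2/\omega\big).$$

The quadratic part of $\mathcal L$ in $y$ is $(\Lambda+O(\sqrt\gamma))|y|^2$. By polarizing the first limit in (5), we get $\langle M,(K+c)^{-1}N\rangle\to0$ and

$$\langle M,(K+c)^{-1}M\rangle\to F_M=\gamma\,\mathbb E\frac{xx'}{c+x+x'},\qquad\langle N,(K+c)^{-1}N\rangle\to F_N=\gamma\,\mathbb E\frac{x+x'}{c+x+x'}.$$

Set

$$\theta=\frac{\tau_0}{1-F_M},\qquad y_0=(K+c)^{-1}(N+\theta M).$$

Then $\langle y_0,M\rangle\to\theta F_M=\theta-\tau_0$. It follows that $\nabla_y\mathcal L(y_0,\tau_0)\to0$ and

$$\mathcal L(y_0,\tau_0)\to a+c-F_N+\tau_0^2\Big(\frac\gamma\Lambda-\frac{F_M}{1-F_M}\Big).$$

To expand this, put $s=x+x'-a$ and $\lambda=a+c=\Lambda-\omega\gamma/\Lambda$. Both $s$ and $xx'-1$ are centered and of size $O(\sqrt\gamma)$. Up to $o(\gamma^2)$, Step 2 gives

$$\mathbb E(s^2,s^3,s^4)=\big(a\gamma,\ a\gamma^2,\ (2a^2+2)\gamma^2\big),\qquad\mathbb E\big[(xx'-1)(s,s^2,s^3)\big]=\big(2\gamma,\ 4\gamma^2,\ 5a\gamma^2\big).$$

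Expanding $(\lambda+s)^{-1}$, again up to $o(\gamma^2)$,

$$\mathbb E\frac1{\lambda+s}=\frac1\lambda+\frac{a\gamma}{\lambda^3}-\frac{a\gamma^2}{\lambda^4}+\frac{(2a^2+2)\gamma^2}{\lambda^5}=\frac1{\Lambda-\gamma}+\frac{2\gamma^2}{\Lambda^5},$$

$$\mathbb E\frac{xx'}{\lambda+s}=\mathbb E\frac1{\lambda+s}-\frac{2\gamma}{\lambda^2}+\frac{4\gamma^2}{\lambda^3}-\frac{5a\gamma^2}{\lambda^4}=\frac1{\Lambda+\gamma}-\frac{(a\Lambda-2)\gamma^2}{\Lambda^5}.$$

Consequently, up to $o(\gamma^3)$,

$$F_N=\frac{a\gamma}\Lambda-\frac{2\omega\gamma^3}{\Lambda^5},\qquad\frac{F_M}{1-F_M}=\frac\gamma\Lambda-\frac{(a\Lambda-2)\gamma^3}{\Lambda^5}.$$

Substituting these values gives

$$\mathcal L(y_0,\tau_0)=\Lambda-\gamma+\frac{a\omega}{\Lambda^4}\gamma^3+o(\gamma^3).\tag{6}$$

**Step 4: the spectrum of $y_0$.** Apply (5) with

$$f=\frac{\theta\sqrt{xx'}}{c+x+x'},\qquad\sigma=\frac{\theta^2xx'+x+x'}{(c+x+x')^2}.$$

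At $(x,x')=(1/\beta,\beta)$ we have, up to $O(\gamma)$,

$$\sigma=\frac1\Lambda,\qquad f^4=\frac{\omega^2}{\Lambda^4},\qquad\partial_x\sigma=\frac{\beta(2+\beta)}{\Lambda^2},\qquad\partial_{x'}\sigma=\frac{\beta^{-1}(2+\beta^{-1})}{\Lambda^2}.$$

Hence $\mu_1(y_0)=\gamma/\Lambda+O(\gamma^2)$ and

$$\kappa(y_0)=\frac{(2+\beta)^2+(2+\beta^{-1})^2-\omega^2}{\Lambda^4}\gamma^3+o(\gamma^3)=\frac{2\gamma^3}{\Lambda^4}+o(\gamma^3).\tag{7}$$

We also need $\mu_3$ to leading order. Let $\hat u=(uu^\top)^{-1/2}u$ and $\hat v=(vv^\top)^{-1/2}v$. The matrix

$$\Gamma=\big(\sqrt\omega\,u-\beta^{1/2}\xi\big)\hat v^\top-\beta^{-1/2}\hat u\zeta^\top$$

has i.i.d. $N(0,\Lambda/R)$ entries, and $\|N+\theta M-\Gamma\|=O(\gamma)$. Since $\|(K+c-\Lambda)y\|\le O(\sqrt\gamma)\|y\|$ for all $y$, a Neumann series gives $\|y_0-\Gamma/\Lambda\|=O(\gamma)$. Thus

$$\|y_0\|=O(\sqrt\gamma),\qquad\mu_3(y_0)=(a^2+1)\mu_1(y_0)^3+o(\gamma^3).\tag{8}$$

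**Step 5: flattening.** Define

$$H=y_0y_0^\top y_0-a\mu_1(y_0)y_0=\tfrac14\nabla\kappa(y_0),\qquad y=y_0-\frac{2\omega}\Lambda H.$$

Then $\|H\|=O(\gamma^{3/2})$. By (7) and (8), with all moments evaluated at $y_0$,

$$|H|^2=\mu_3-2a\mu_1\mu_2+a^2\mu_1^3=\gamma^3/\Lambda^3+o(\gamma^3).$$

The estimates (8) remain true for $y$, and $t:=\mu_1(y)=\gamma/\Lambda+O(\gamma^2)$. Expanding around $y_0$, where $\nabla_y\mathcal L\to0$, gives

$$\kappa(y)=\frac{2-8\omega}{\Lambda^4}\gamma^3+o(\gamma^3),\qquad\mathcal L(y,\tau_0)=\Lambda-\gamma+\frac{a\omega+4\omega^2}{\Lambda^4}\gamma^3+o(\gamma^3).\tag{9}$$

**Step 6: the level $\tau$.** Let

$$D_0=\frac t{1+t},\qquad z=(1+t)(D_0+\beta)(D_0+\beta^{-1})=1+O(\gamma).$$

Direct substitution gives

$$\frac{(z+D_0+\beta)(z+D_0+\beta^{-1})}z=\omega(1+t),\qquad D_0=\frac tz\big(1+aD_0+D_0^2\big).$$

Iterating the second identity yields $D_0=t/z+at^2/z^2+(a^2+1)t^3/z^3+O(\gamma^4)$. By (8) and (9),

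$$D:=\sum_{k\ge1}\mu_k(y)z^{-k}=D_0+\kappa(y)+o(\gamma^3).$$

Apply Lemma 7 with parameter $dz$. It shows that $\|P_{T^\perp}Z\|\le\sqrt d\,\tau$, with probability tending to one, for a level satisfying

$$\tau^2=\omega\big(1+t+\kappa(y)\big)+o(\gamma^3).$$

Now $\tau-\tau_0=O(\gamma^2)$. Between these two levels, $\partial_\tau\mathcal L=2\gamma\tau/\Lambda-2\langle y,M\rangle=O(\gamma^2)$, so $\mathcal L(y,\tau)=\mathcal L(y,\tau_0)+O(\gamma^4)$. Using (9) and $a+2=\omega$,

$$\mathcal Q(y,\tau)=\mathcal L(y,\tau)+\omega\kappa(y)+o(\gamma^3)=\Lambda-\gamma-\frac{3\omega^2}{\Lambda^4}\gamma^3+o(\gamma^3).$$

Apply Lemma 6 with $\varepsilon=\gamma^4$ and add the $(\gamma+o(1))rd$ entries of the partial trace. ∎

### A.4 Proof of Theorem 5

**Lemma 8.** *Fix $m$ and $r$, and let $p\to\infty$. Given orthonormal frames $U'\in\mathbb R^{d_1\times r}$ and $V'\in\mathbb R^{d_2\times r}$, an independent Hurwitz subspace contains a random matrix $O$ with $OO^\top=I$ and the following properties. Its law is invariant under left rotations fixing $U'$ and right rotations fixing $V'$. Moreover:*

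*(i) if $r=1$ and $m=L=8$, then $U'^\top OV'\to\phi:=1225\pi/4096$ in probability;*

*(ii) if $L\to\infty$, then $\|OV'-U'/\sqrt r\|_F^2\le2/m+o_P(1)$.*

*Proof.* Multiply $U'$ and $V'$ on the right by square roots of independent normalized Wishart matrices with $d_1$ and $d_2$ degrees of freedom. The results $\tilde U,\tilde V$ differ from $U',V'$ by $o_P(1)$. In the coordinates of the subspace they are independent Gaussian matrices. Let $O$ maximize $\operatorname{tr}(\tilde U^\top O\tilde V)$ over the subspace subject to $OO^\top=I$. This rule is equivariant, which gives the invariance.

Within one block, let $x_l\in\mathbb R^m$ and $w_l\in\mathbb R^L$ be the columns of $\sqrt{d_1}\tilde U$ and $\sqrt{d_2}\tilde V$. The corresponding block of $O$ is $B(h/|h|)$, where $h=\sum_lJ(x_l)^\top w_l$.

In case (i), $|h|=|x_1||w_1|$. The law of large numbers gives the limit $(\mathbb E\chi_8)^2/8=\phi$.

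In case (ii), put $\chi^2=\sum_l|x_l|^2$. Polarization gives $\operatorname{tr}J(x)J(x')^\top=L\langle x,x'\rangle$. By concentration of Gaussian quadratic forms, $B(h)w_l/L\to x_l$ and $|h|^2/L\to\chi^2$. So $p$ times this block's contribution to $\|O\tilde V-\tilde U/\sqrt r\|_F^2$ tends to $(1-\chi/\sqrt{mr})^2$.

That quantity is at most $2\sum_l|w_l|^2/L+2\chi^2/(mr)$, which has bounded second moment. Averaging over the independent blocks gives the limit

$$\mathbb E\big(1-\chi/\sqrt{mr}\big)^2\le\operatorname{Var}\big(\chi^2/(mr)\big)\le2/m.\qquad∎$$

**Part (a).** Fix $m$, $\eta>0$ and $\tau>\sqrt{1+\eta^2}$. Pad so that $d_1=pm$ and $d_2=pL$ with $2^m\mid L$. This changes $d_2$ by $o(d_2)$.

Let $Z_0=G/\sqrt{d_2}$ and $F=\tau V-P_{V^\perp}Z_0^\top U$, so that $F^\top F\to(1+\tau^2)I$. Apply Lemma 8 with $U'=U$ and $V'$ the polar factor of $F$. Put $Z=Z_0+\eta O$.

The matrix $O$ is independent of $P_{T^\perp}G$. In Lemma 7, take $z/d_2$ slightly above $\eta^2$, so that $D=O(d_1)=o(d_2)$. This gives $\|P_{T^\perp}Z\|\le\tau$ with probability tending to one.

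The cost divided by $d_2$ is $\|Z^\top U-\tau V\|_F^2+\|P_{U^\perp}ZV\|_F^2$. Up to $o_P(1)$, the first term is

$$\|\eta O^\top U-F\|_F^2\le r\eta^2+r(1+\tau^2)-2\eta\sqrt{r(1+\tau^2)}\,\big(1-\sqrt{2/m}\big).$$

For the second term, $\|Z_0V\|_F\to0$, and right invariance gives $\mathbb E\|OP_{V'^\perp}V\|_F^2\le rd_1/(d_2-r)\to0$. By Lemma 8(ii), this term is at most $2\eta^2/m+o_P(1)$.

Write $k=1+\eta^2$. Taking $m$ large and $\tau^2$ close to $k$ brings the bound arbitrarily close to

$$2rk-2\sqrt{r(k^2-1)}.$$

The infimum over $k>1$ is $2\sqrt{r(r-1)}$. Apply Lemma 6 and add the $d_2$ structured measurements.

**Part (b).** Pad $d$ to a multiple of 8, and write $u,v$ for the singular vectors. Start from $Z_0=G/\sqrt d$, and define the residuals

$$\xi_j=-P_{u^\perp}Z_jv,\qquad\zeta_j=-P_{v^\perp}Z_j^\top u.$$

For $j=1,2,3$, put $Z_j=Z_{j-1}+O_j$, where $O_j$ comes from Lemma 8 applied to the $j$th independent subspace and the unit vectors

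$$u'=\frac{4u+\xi_{j-1}/|\xi_{j-1}|}{\sqrt{17}},\qquad v'=\frac{4v+\zeta_{j-1}/|\zeta_{j-1}|}{\sqrt{17}}.$$

*The residuals.* By invariance, for bounded vectors $x,w$ determined by the earlier rounds,

$$x^\top O_jw=\phi\langle x,u'\rangle\langle w,v'\rangle+o_P(1).$$

Put $k=16\phi/17=0.88429\ldots$ Since $O_j$ is orthogonal, we get $u^\top Z_jv\to jk$ and $|\xi_j|,|\zeta_j|\to s_j$, where

$$s_0=1,\qquad s_j^2=s_{j-1}^2-\tfrac k2s_{j-1}+1-k^2.$$

Thus $s_1^2=0.7758\ldots$, $s_2^2=0.6044\ldots$ and $s_3^2=0.4787\ldots$

*The operator norm.* The matrix $Y=O_1+O_2+O_3$ is independent of $P_{T^\perp}G$, and $\|Y\|\le3$. Multiply $O_j$ on the right by the reflection that exchanges $O_j^\top u'$ with an independent uniform unit vector. By left invariance, the result is Haar conditionally on the earlier rounds. Hence $Y$ differs by rank at most three from a sum of three independent Haar orthogonal matrices.

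Such matrices are asymptotically free [CŚ06]. So $d^{-1}\operatorname{tr}(YY^\top)^l$ tends to the number $c_l$ of closed walks of length $2l$ from the root of the 3-regular tree. Simple random walk on that tree returns to the root with probability $1/2$, so $\sum_{l\ge0}9^{-l}c_l=2$.

For every $z>9$, Lemma 7 with parameter $dz$ now gives

$$\|P_{T^\perp}Z_3\|\le(z+2)/\sqrt z+o_P(1).$$

Any level $\tau>11/3$ is therefore admissible. The cost divided by $d$ can be brought arbitrarily close to

$$(11/3-3k)^2+2s_3^2=1.985\ldots<2.$$

Apply Lemma 6 and add the $3d$ structured measurements. ∎

### A.5 Proof of Theorem 1

If $\min\{r,d_2/d_1\}\to\infty$, then $n_G\sim2rd_2$, and the claim follows from Corollary 3 and (A1).

Otherwise, there is a subsequence along which either $d_2/d_1$ has a finite limit, or $r$ is constant and $d_2/d_1\to\infty$. In the first case, apply Theorem 4 with a sufficiently small $\gamma$. In the second, apply Theorem 5(a) and the inequality $1+2\sqrt{r(r-1)}<2r$. ∎
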